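# From One Estimator to All: Sharp Plug-in Thresholds for Spectral Tests in Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral tests for stochastic block models insert an estimate of the block probabilities into the normalized adjacency matrix. Hu, Chen and Zhu distinguish a simple perturbation, which changes only the numerator, from a composite one, which also changes the denominator. For the maximum likelihood estimator with $n$ nodes and $K$ communities, they obtain a Tracy–Widom limit for the largest eigenvalue when $K=o(n^{1/6})$ and a normal limit for the cubic trace when $K=o(n^{1/2})$.

We determine exactly when these limits hold for *every* rate-optimal estimator. We assume that edge probabilities are bounded away from 0 and 1, that community sizes are at least of order $n/K$, and that the labels are recovered exactly. Under simple perturbation, the Tracy–Widom limit holds for all such estimators if and only if $K=o(n^{5/12})$. Under composite perturbation, with edge probabilities also bounded away from $1/2$, the condition is $K=o(n^{1/3})$. Dividing by the Frobenius norm restores the threshold $n^{5/12}$. For the cubic trace, $K=o(n^{1/2})$ is necessary and sufficient.

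The eigenvalue thresholds follow from a geometric result. At the critical scale, and after a scalar shift is removed, an ellipsoid of estimation errors acts on the leading eigenspace as a full Frobenius ball with an explicit radius. This gives the largest and smallest attainable values of the statistic.

## 1. Introduction

The stochastic block model [11] is the basic model for networks with communities. Before it is used, one has to check that it fits and to choose the number $K$ of communities. Tests for this purpose have been built from the largest eigenvalue of a normalized adjacency matrix [5, 16], the trace of its cube [17], maximum entrywise deviations [13] and eigengap ratios [18].

The spectral tests are calibrated by random matrix theory. If the probability matrix $\mathbf B$ is known, the normalized adjacency matrix $\mathbf A^*$ is a Wigner matrix. Its largest eigenvalue has a Tracy–Widom limit [9, 15, 16], and its cubic trace is asymptotically normal [17].

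In practice $\mathbf B$ is estimated. For the maximum likelihood estimator (MLE), Lei [16] proved the Tracy–Widom limit when $K=O(n^{1/6-\tau})$. Hu, Chen and Zhu [12] separated simple from composite perturbations and reached $K=o(n^{1/6})$, which they describe as optimal. Their composite result also needs an upper bound on the largest community. The exponent $1/6$ appears again in [18], and we know of no better one in the literature on Lei's statistic. For the cubic trace, [12, 17] require $K=o(n^{1/2})$.

These arguments use the estimator mainly through the size of its error. We ask how far any argument can go if it knows only that the estimator attains the optimal rate. The answer matters whenever $\mathbf B$ is shrunk, penalized or tuned on the data. It also matters when a $p$-value is maximized over a confidence region, as in [4]. Throughout, the model is dense, the smallest community has size at least of order $n/K$, and the labels are recovered exactly.

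We first study the simple perturbation. We find the maximum and minimum of the largest eigenvalue over an ellipsoid of candidate matrices, up to the scale at which they separate by $n^{-2/3}$. The maximum is a deterministic shift of the oracle eigenvalue. The minimum is a water-filling level of the oracle spectrum.

We then study the composite perturbation. The non-negligible cross term found in [12] moves the spectral edge by a scalar, which division by the Frobenius norm removes. What remains behaves like the simple perturbation, enlarged by an explicit factor.

Both results come from a centered form of the decomposition in [12]. The main difficulty is uniformity: the composite perturbation has full rank and may depend on the network in an arbitrary way.

**Main contributions.** Under the assumptions above, each oracle limit holds for every rate-optimal estimator exactly under the following conditions. Here $v_n=\operatorname{var}\operatorname{tr}(\mathbf A^{*2})$, which is of order one when the entries of $\mathbf B$ stay away from $1/2$.

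| Statistic | Sufficient for the MLE in [12] | Necessary and sufficient for all rate-optimal estimators |
|---|---|---|
| Largest eigenvalue, simple | $K=o(n^{1/6})$ | $K=o(n^{5/12})$ |
| Largest eigenvalue, composite | $K=o(n^{1/6})$, with balance | $K=o(n^{5/12})$ and $K\sqrt{v_n}=o(n^{1/3})$ |
| Largest eigenvalue, rescaled composite | as in the previous row | $K=o(n^{5/12})$ |
| Cubic trace, either perturbation | $K=o(n^{1/2})$ | $K=o(n^{1/2})$ |

In particular, the Tracy–Widom limit holds for the MLE when $K=o(n^{5/12})$, without the balance condition. The lower bounds concern the class of estimators. We do not claim that they are sharp for the MLE alone.

Sections 2 and 3 treat the two perturbations, and Section 4 develops the decomposition. Section 5 derives the thresholds, Section 6 gives an explicit example, and Section 7 concludes. Proofs are in the Appendix.

## 2. Simple Perturbation Matrix

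Let $\mathbf A$ be the adjacency matrix of an undirected network without self-loops. Its communities $\mathcal N_1,\dots,\mathcal N_K$ have sizes $n_1,\dots,n_K$. For $u\le v$, the *block* $e=(u,v)$ is the set of node pairs with one node in $\mathcal N_u$ and the other in $\mathcal N_v$. It contains $n_e=n_un_v$ pairs if $u<v$, and $n_e=n_u(n_u-1)/2$ pairs if $u=v$.

The entries $A_{ij}$, $i<j$, are independent, and $A_{ij}$ is Bernoulli$(B_e)$ for $\{i,j\}\in e$. Both $K$ and $\mathbf B$ may depend on $n$. With $\sigma_e^2=B_e(1-B_e)$, set

$$A^*_{ij}=\frac{A_{ij}-B_e}{\sqrt n\,\sigma_e}\quad(\{i,j\}\in e),\qquad A^*_{ii}=0 .$$

We write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $\mathbf A^*$, and $\lambda_1(\cdot)$ for the largest eigenvalue of any other matrix.

**Assumption 1.** There is a constant $c_0>0$ such that $c_0\le B_e\le 1-c_0$ for all $e$.

**Assumption 2.** There is a constant $c_1>0$ such that $\min_u n_u\ge\max\{2,c_1n/K\}$.

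As in [12, 16], the labels are known or are recovered exactly with probability tending to one. We therefore work with the true labels.

### 2.1. Definition

For a candidate $b=(b_e)$, define the standardized error $h=h(b)$ and the error ellipsoid by

$$h_e=\frac{\sqrt{n_e}\,(B_e-b_e)}{\sigma_e},\qquad \mathcal B(R)=\{b:\|h(b)\|\le R\}.$$

The MLE $\hat{\mathbf B}$ consists of the block averages, and $\hat h=h(\hat{\mathbf B})$ satisfies $\mathbb E\|\hat h\|^2=K(K+1)/2$. This is the minimax order for $K(K+1)/2$ binomial parameters. We call an estimator $\tilde{\mathbf B}$ **rate-optimal** if

$$\|h(\tilde{\mathbf B})\|=O_p(K).$$

The simple plug-in matrix has zero diagonal and entries

$$\bar A_{ij}(b)=\frac{A_{ij}-b_e}{\sqrt n\,\sigma_e}=A^*_{ij}+\frac{h_e}{\sqrt{n\,n_e}} .$$

Our expansions hold for deterministic radii $R=R_n$ in the range

$$K\le n^{7/12},\qquad R=O(n^{5/12}),\qquad KR=O(n^{5/6}). \tag{1}$$

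This range includes $R=O(K)$ with $K=O(n^{5/12})$. Under (1), $\max_e|b_e-B_e|=O(n^{-1/6})$ on $\mathcal B(R)$.

### 2.2. Theoretical Properties

For $t\ge0$, let the *water level* $\mathcal W(t)$ be the unique $x\le\lambda_1$ with $\sum_j(\lambda_j-x)_+^2=t^2$. Clearly $\lambda_1-t\le\mathcal W(t)\le\lambda_1$. Put

$$\rho=\sqrt2\,KR\,n^{-3/2}.$$

**Theorem 1.** *Under Assumptions 1 and 2 and condition (1),*

$$\max_{b\in\mathcal B(R)}\lambda_1(\bar{\mathbf A}(b))=\lambda_1+\rho+o_p(n^{-2/3}),\qquad
\min_{b\in\mathcal B(R)}\lambda_1(\bar{\mathbf A}(b))=\mathcal W(\rho)+o_p(n^{-2/3}).$$

If in addition $KR/n^{5/6}\to\varkappa$, then the maximum, centered at 2 and multiplied by $n^{2/3}$, converges in distribution to $TW_1+\sqrt2\varkappa$. Here $TW_1$ is the Tracy–Widom law of index 1. For $R\asymp K$, the critical scale is therefore $K\asymp n^{5/12}$.

## 3. Composite Perturbation Matrix

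### 3.1. Definition

The composite plug-in matrix and its rescaled version have zero diagonal and are given by

$$\hat A_{ij}(b)=\frac{A_{ij}-b_e}{\sqrt{n\,b_e(1-b_e)}},\qquad
\mathbf A^\circ(b)=\sqrt{\frac{n-1}{\operatorname{tr}\hat{\mathbf A}(b)^2}}\;\hat{\mathbf A}(b).$$

Both are set to zero if some $b_e\notin(0,1)$. The composite perturbation is $\tilde{\boldsymbol\Delta}(b)=\hat{\mathbf A}(b)-\mathbf A^*$. Define

$$\beta_e=\frac{1-2B_e}{2\sigma_e},\qquad \ell(h)=\frac4{n^2}\sum_e\sqrt{n_e}\,\beta_eh_e,\qquad v_n=\frac{16}{n^2}\sum_en_e\beta_e^2,$$

$$\omega^2=\frac1{K^2}\sum_{u,v=1}^K(1+\beta_{uv}^2)=\frac1{K^2}\sum_{u,v=1}^K\frac1{4B_{uv}(1-B_{uv})}.$$

Then $v_n=\operatorname{var}\operatorname{tr}(\mathbf A^{*2})=O(1)$ and $1\le\omega=O(1)$. By the Cauchy–Schwarz inequality,

$$\max_{\|h\|\le R}\ell(h)=\sqrt{v_n}\,R/n. \tag{2}$$

### 3.2. Theoretical Properties

The first result extends the identity $\operatorname{tr}\hat{\mathbf A}(\hat{\mathbf B})^2=n-1$ of [12]. It also identifies $\ell$ with their cross term.

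**Lemma 1.** *For every $b$ with entries in $(0,1)$,*

$$\operatorname{tr}\hat{\mathbf A}(b)^2=n-1+\frac2n\sum_en_e\frac{(1-2b_e)(\hat B_e-b_e)}{b_e(1-b_e)}. \tag{3}$$

*Under Assumptions 1 and 2 and condition (1), uniformly on $\mathcal B(R)$,*

$$\operatorname{tr}\hat{\mathbf A}(b)^2=n+n\ell(h)+O_p(1),\qquad 2\operatorname{tr}(\mathbf A^*\tilde{\boldsymbol\Delta}(b))=n\ell(h)+o_p(1).$$

**Theorem 2.** *Under Assumptions 1 and 2 and condition (1), uniformly on $\mathcal B(R)$,*

$$\lambda_1(\hat{\mathbf A}(b))=\lambda_1(\mathbf A^\circ(b))+\ell(h)+o_p(n^{-2/3}).$$

*Moreover,*

$$\max_{b\in\mathcal B(R)}\lambda_1(\mathbf A^\circ(b))=\lambda_1+\omega\rho+o_p(n^{-2/3}),\qquad
\min_{b\in\mathcal B(R)}\lambda_1(\mathbf A^\circ(b))=\mathcal W(\omega\rho)+o_p(n^{-2/3}).$$

### 3.3. Comparison with Simple Perturbation

Estimating the denominator has two effects. It adds the scalar $\ell(h)$, which can be as large as $\sqrt{v_n}K/n$ for a rate-optimal estimator. It also multiplies the radius $\rho$ by $\omega$. Only the first effect changes the exponent in the threshold, and it can be removed using the data alone. A related connection between the Frobenius norm and the spectral edge is known for sparse Erdős–Rényi graphs [10, 14].

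## 4. A Centered Decomposition Framework

### 4.1. Decomposition of the Composite Perturbation Matrix

Let $1+\alpha_e=\sigma_e/\sqrt{b_e(1-b_e)}$, and write $\alpha_{ij}=\alpha_e$ for $\{i,j\}\in e$. The decomposition in [12] is

$$\tilde\Delta_{ij}=\alpha_eA^*_{ij}+(1+\alpha_e)\frac{h_e}{\sqrt{n\,n_e}}.$$

We center its first, full-rank, term. For a pair $p=\{i,j\}$, put

$$w_p=A^*_{ij},\qquad E_p=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top,\qquad Y_p=w_pE_p-\frac2nE_p^2,\qquad Y_e=\frac1{\sqrt{n_e}}\sum_{p\in e}Y_p .$$

The subtracted term compensates for the dependence of the leading eigenvectors on $w_p$. It is similar to the second-order renormalization used in cumulant expansions; see [8].

Let $\theta_u$ be the unit-norm indicator of $\mathcal N_u$, and let $\Theta=(\theta_1,\dots,\theta_K)$. Put

$$F_{(u,v)}=n^{-1/2}(\theta_u\theta_v^\top+\theta_v\theta_u^\top)\quad(u<v),\qquad F_{(u,u)}=(2/n)^{1/2}\theta_u\theta_u^\top .$$

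With $F(\xi)=\sum_e\xi_eF_e$ and $Y(\xi)=\sum_e\xi_eY_e$, we have the exact identity

$$\hat{\mathbf A}(b)=\mathbf A^*+F(h')+Y(h'')+D. \tag{4}$$

Here $h''_e=\sqrt{n_e}\,\alpha_e$ and $h'_e=(1+\alpha_e)h_e$, except that $h'_{(u,u)}$ has the extra factor $\sqrt{n_u/(n_u-1)}$. The matrix $D$ is diagonal and constant on each community:

$$D_{ii}=\frac2n\sum_{j\ne i}\alpha_{ij}-\frac{(1+\alpha_e)h_e}{\sqrt{n\,n_e}},\qquad i\in\mathcal N_u,\ e=(u,u).$$

Setting $\alpha\equiv0$ gives the same identity for $\bar{\mathbf A}(b)$.

### 4.2. Reduction to the Leading Eigenspace

Fix $\delta=10^{-3}$ and set

$$K_*=\max\{K,n^{5/12}\},\qquad \kappa_0=n^{-2/3+\delta^2},\qquad\kappa_1=n^{-2/3+\delta},\qquad\kappa_2=2\kappa_1 .$$

Condition (1) gives $K_*R=O(n^{5/6})$. Let

$$G_a=\big((2+\kappa_a)I-\mathbf A^*\big)^{-1}\quad(a=0,1,2),\qquad Q=(2+\kappa_0)I-\mathbf A^*.$$

Let $\Lambda$ be the diagonal matrix of the eigenvalues $\lambda_j\ge2-\kappa_1$, and let $U$ contain the corresponding orthonormal eigenvectors. An event holds *with overwhelming probability* if its complement has probability $O(n^{-L})$ for every $L$.

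The next three lemmas hold under Assumptions 1 and 2 and condition (1). The first controls $D$ and shows that the leading eigenvectors are evenly spread. Sharper estimates of this kind are known for Wigner matrices with identically distributed entries [7, 8]. We derive the form we need from eigenvalue rigidity by a standard convexity argument.

**Lemma 2.** *Let $P$ be a deterministic orthogonal projection. Put $\pi=n^{-1}\operatorname{tr}P$ and $\pi_*=\max\{\pi,n^{-7/12}\}$. With overwhelming probability, with constants independent of $P$,*

$$\pm(P-\pi I)\preceq5\sqrt{\pi_*/\kappa_0}\;Q .$$

The second lemma decouples the leading eigenspace from the rest of the spectrum.

**Lemma 3.** *We have*

$$\sup_{\|\xi\|\le R}\Big\{\|G_1^{1/2}F(\xi)G_0^{1/2}\|_F^2+\|G_1^{1/2}Y(\xi)G_0^{1/2}\|_F^2\Big\}=O_p(n^{-\delta/5}).$$

The third shows that the errors act equally strongly in every direction on that eigenspace.

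**Lemma 4.** *Let $\gamma_0\in\{0,1\}$, and let $(\gamma_e)$ be deterministic and uniformly bounded. Uniformly over symmetric $N$ with $\|N\|_F=1$,*

$$\sum_e\Big[\operatorname{tr}\big(U^\top(\gamma_0F_e+\gamma_eY_e)UN\big)\Big]^2=\frac2{n^3}\sum_{u,v=1}^K(\gamma_0^2+\gamma_{uv}^2)+o_p\Big(\frac{K_*^2}{n^3}\Big).$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 and condition (1) hold. Let $\mathcal L(h)=\sum_eh_eU^\top(F_e+\beta_eY_e)U$.*

*(i) Uniformly on $\mathcal B(R)$,*

$$\lambda_1(\hat{\mathbf A}(b))=\ell(h)+\lambda_1\big(\Lambda+\mathcal L(h)\big)+o_p(n^{-2/3}).$$

*(ii) The sets $\{\mathcal L(h):\|h\|\le R\}$ and $\{N=N^\top:\|N\|_F\le\omega\rho\}$ are at Hausdorff distance $o_p(n^{-2/3})$ in the Frobenius norm.*

*Both statements hold for $\bar{\mathbf A}(b)$ with $\beta$, $\ell$ and $\omega$ replaced by $0$, $0$ and $1$.*

## 5. Applications

The theorems in this section place no prior restriction on the growth of $K$.

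### 5.1. Largest Eigenvalue Statistic

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

*(i) $n^{2/3}(\lambda_1(\bar{\mathbf A}(\tilde{\mathbf B}))-2)\xrightarrow{d}TW_1$ for every rate-optimal $\tilde{\mathbf B}$ if and only if $K=o(n^{5/12})$.*

*(ii) $n^{2/3}(\lambda_1(\hat{\mathbf A}(\tilde{\mathbf B}))-2)\xrightarrow{d}TW_1$ for every rate-optimal $\tilde{\mathbf B}$ if and only if $K=o(n^{5/12})$ and $K\sqrt{v_n}=o(n^{1/3})$.*

*(iii) $n^{2/3}(\lambda_1(\mathbf A^\circ(\tilde{\mathbf B}))-2)\xrightarrow{d}TW_1$ for every rate-optimal $\tilde{\mathbf B}$ if and only if $K=o(n^{5/12})$.*

*When the condition fails, the limit fails for an estimator that satisfies, for some constant $C_0$ and on every sample,*

$$\sum_en_e(\tilde B_e-\hat B_e)^2\le C_0^2K^2. \tag{5}$$

By (5), the counterexamples are rate-optimal under every $\mathbf B$ satisfying Assumption 1, not only under the one for which they break the test. Since (3) gives $\mathbf A^\circ(\hat{\mathbf B})=\hat{\mathbf A}(\hat{\mathbf B})$, parts (i) and (iii) yield the following.

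**Corollary 1.** *Under Assumptions 1 and 2, if $K=o(n^{5/12})$, then both $n^{2/3}(\lambda_1(\bar{\mathbf A}(\hat{\mathbf B}))-2)$ and $n^{2/3}(\lambda_1(\hat{\mathbf A}(\hat{\mathbf B}))-2)$ converge in distribution to $TW_1$.*

### 5.2. Linear Spectral Statistic

**Theorem 5.** *Under Assumptions 1 and 2, $\operatorname{tr}\hat{\mathbf A}(\tilde{\mathbf B})^3/\sqrt6\xrightarrow{d}N(0,1)$ for every rate-optimal $\tilde{\mathbf B}$ if and only if $K=o(n^{1/2})$. The same holds for $\bar{\mathbf A}(\tilde{\mathbf B})$. The counterexample can be chosen to satisfy (5).*

The sufficiency proof follows the Cauchy–Schwarz argument of [12]. Necessity shows that their condition cannot be weakened using the rate of the estimator alone.

## 6. An Explicit Example

Take the model used in the simulations of [12], with equal community sizes, $B_{uu}=0.4$ and $B_{uv}=0.1$ for $u\ne v$. For $K=o(n^{5/12})$, its labels can be recovered exactly in polynomial time [6]. For a bounded sequence $z_n\ge0$, shrink each block average by $z_n$ standard errors:

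$$\tilde B_e=\hat B_e-z_n\sqrt{\hat B_e(1-\hat B_e)/n_e}.$$

**Corollary 2.** *In this model, let $K\to\infty$ with $K=o(n^{5/12})$, and suppose that $z_nK/n^{1/3}\to\varkappa\in[0,\infty]$. Then*

$$n^{2/3}\big(\lambda_1(\hat{\mathbf A}(\tilde{\mathbf B}))-2\big)\xrightarrow{d}TW_1+\tfrac83\varkappa,\qquad n^{2/3}\big(\lambda_1(\mathbf A^\circ(\tilde{\mathbf B}))-2\big)\xrightarrow{d}TW_1 .$$

*For $\varkappa=\infty$, the first limit means divergence to $+\infty$ in probability.*

For example, let $K\asymp n^{2/5}$ and $z_n=n^{-1/20}$. Every entry of $\tilde{\mathbf B}$ differs from the MLE by a vanishing fraction of its standard error. Yet the composite test rejects the true model with probability tending to one, while the rescaled test keeps its asymptotic level.

## 7. Discussion

The two conditions in [12] behave differently. The condition $K=o(n^{1/2})$ is the exact limit of a theory based on estimation rates. The condition $K=o(n^{1/6})$ is not: the exact exponents are $5/12$ and, for the unrescaled composite statistic with $v_n\asymp1$, $1/3$. The gap between them is caused by the cross term and has nothing to do with the size of the largest community. Since $\mathbf A^\circ=\hat{\mathbf A}$ at the MLE, rescaling leaves the usual test unchanged and protects it when other estimators are used.

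Our results do not cover sparse networks or inexact label recovery. A particular estimator may also remain valid beyond these thresholds, but a proof must then use more than its rate.

## Appendix A. Auxiliary Lemmas

Throughout, $C$ denotes a constant that may change from line to line, and $\langle V\rangle=n^{-1}\operatorname{tr}V$. Lemmas 5–7 are known. In them, Assumption 1 holds and $\zeta>0$ is an arbitrary constant.

**Lemma 5.** *We have $n^{2/3}(\lambda_1-2)\xrightarrow{d}TW_1$, $n^{2/3}(\lambda_2-2)=O_p(1)$ and $\operatorname{tr}(\mathbf A^{*3})/\sqrt6\xrightarrow{d}N(0,1)$.*

The first claim is [16, Lemma A.1]. The second follows from joint edge universality, by [9, Theorem 2.4 and (2.42)] and [15]. The third is from [17].

**Lemma 6** ([2, Corollary 1.10 and Theorem 1.13]). *Let $m(z)=\int(z-t)^{-1}\varrho(dt)$, where $\varrho$ is the semicircle law of variance $1-1/n$. Let $x$ be a deterministic unit vector, and let $\operatorname{Re}z\in[2,3]$ and $\eta=\operatorname{Im}z\in[n^{-1+\zeta},1]$. With overwhelming probability, with constants independent of $x$ and $z$, we have $\|\mathbf A^*\|\le2+n^{-2/3+\zeta}$ and*

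$$|x^\top(z-\mathbf A^*)^{-1}x-m(z)|\le n^\zeta\Big(\sqrt{\frac{|\operatorname{Im}m(z)|}{n\eta}}+\frac1{n\eta}\Big).$$

**Lemma 7** ([3, Corollary 2.9]). *Let $X$ be real symmetric with independent centered entries on and above the diagonal. Suppose that $\operatorname{var}X_{ij}=(1+\mathbf 1_{i=j})/n$ and that each moment of $\sqrt nX_{ij}$ is uniformly bounded. Let $V$ be deterministic, real and symmetric, with $\|V\|\le1/8$. There is a bounded number $\tau(V)$, depending only on $V$ and $n$, such that*

$$|\lambda_1(X+V)-\tau(V)|\le n^{-2/3+\zeta}$$

*with overwhelming probability, with constants independent of $V$.*

## Appendix B. Remarks

**Remark 1** (the hypotheses of [3] in Lemma 7). The self-energy operator is $T\mapsto\langle T\rangle I+T^\top/n$, which is flat. The solution $M$ of the Dyson equation is diagonal in an eigenbasis of $V$. If $V_k$ are the eigenvalues of $V$, then

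$$-1/M_k=z-V_k+\langle M\rangle+M_k/n .$$

Taking imaginary parts gives $|M_k|^2\le n$ and $\langle|M|^2\rangle\le1$, so some $k$ has $|M_k|\le1$. Subtracting the equations for $k$ and $k'$ gives $|1/M_{k'}|\ge 3/4-2n^{-1/2}$ for every $k'$. Thus $M$ is bounded. The number $\tau(V)$ is the rightmost edge of the self-consistent spectrum, which is regular by [3, Remark 2.5].

**Remark 2** (the resolvent on the real axis). Put

$$\Psi=n^{-1/3+\delta},\qquad\psi_0=n^{-1/3},\qquad\psi_1=\psi_2=n^{-1/3-\delta/5}.$$

There are real numbers $m_a$ with $|m_a-1|\le\Psi$ such that the following event $\Omega$ has overwhelming probability: $\|\mathbf A^*\|\le2+\kappa_0/2$, and

$$|x^\top G_ay-m_ax^\top y|\le\psi_a\quad\text{for all }x,y\in\{\mathbf e_i\}\cup\{\theta_u\}\text{ and }a=0,1,2. \tag{6}$$

To see this, apply Lemma 6 at $z=2+\kappa_a+i\eta$ with $\eta=n^{-1/2}\kappa_a^{1/4}\le\kappa_a$. Both the error and $|\operatorname{Im}m(z)|\le C\eta/\sqrt{\kappa_a}$ are $O(n^{\zeta-1/2}\kappa_a^{-1/4})$. Since $2+\kappa_a-\lambda_1\ge\eta/2$, the spectral theorem gives

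$$|x^\top G_ax-x^\top(z-\mathbf A^*)^{-1}x|\le3\,|\operatorname{Im}x^\top(z-\mathbf A^*)^{-1}x| .$$

Now take $m_a=\operatorname{Re}m(z)=1+O(\sqrt{\kappa_a})$, choose $\zeta$ small, and polarize.

## Appendix C. Proofs

### C.1. Proof of Lemma 1

The average of $(A_{ij}-b_e)^2$ over block $e$ equals $b_e(1-b_e)+(1-2b_e)(\hat B_e-b_e)$. This gives (3). Next,

$$\hat B_e-b_e=\frac{\sigma_e(h_e-\hat h_e)}{\sqrt{n_e}},\qquad\frac{1-2b_e}{b_e(1-b_e)}=\frac{2\beta_e}{\sigma_e}+O\Big(\frac{|h_e|}{\sqrt{n_e}}\Big).$$

Hence

$$\operatorname{tr}\hat{\mathbf A}(b)^2=n-1+n\ell(h)-n\ell(\hat h)+O\big(R(R+\|\hat h\|)/n\big).$$

The last term is $o_p(1)$ by (1), and $n\ell(\hat h)$ has mean zero and variance $v_n$. Taking $b=\mathbf B$ in (3) gives $\operatorname{tr}\mathbf A^{*2}=n-1-n\ell(\hat h)$. Since $\operatorname{tr}\tilde{\boldsymbol\Delta}^2=O(R^2/n)=o(1)$, subtraction gives the cross term. $\square$

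### C.2. Proof of Lemma 2

Let $t=\sqrt{\kappa_0/\pi_*}$ and $V=\pm t(P-\pi I)$. For large $n$ we have $\|V\|\le1/8$, $\langle V\rangle=0$ and $\langle V^2\rangle\le\kappa_0$.

Let $X$ be the Gaussian matrix in Lemma 7, and let $y\sim N(0,I_n)$. For unit vectors, $\operatorname{var}(x^\top Xx-x'^\top Xx')\le4\|x-x'\|^2/n$. The Sudakov–Fernique inequality [1, Theorem 2.2.3] and completion of the square give

$$\mathbb E\lambda_1(X+V)\le\mathbb E\max_{\|x\|=1}\Big\{1-x^\top(I-V)x+\frac{2y^\top x}{\sqrt n}\Big\}\le1+\langle(I-V)^{-1}\rangle\le2+2\kappa_0 .$$

By Lemma 7, $\tau(V)\le2+\frac52\kappa_0$.

Let $D_0$ be an independent diagonal matrix with independent $N(0,2/n)$ entries. By Lemma 7 again, $\lambda_1(\mathbf A^*+D_0+V)\le2+3\kappa_0$ with overwhelming probability. If $x$ is a top eigenvector of $\mathbf A^*+V$, then $x^\top D_0x\ge0$ with conditional probability $1/2$. Therefore

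$$\mathbb P\{\lambda_1(\mathbf A^*+V)>2+3\kappa_0\}\le2\,\mathbb P\{\lambda_1(\mathbf A^*+D_0+V)>2+3\kappa_0\}.$$

Thus $V\preceq Q+2\kappa_0I$ with overwhelming probability. On $\Omega$ we have $Q\succeq\kappa_0I/2$, so $V\preceq5Q$. $\square$

### C.3. Second-Moment Estimates

The proofs of Lemmas 3 and 4 rest on three second-moment bounds. Put

$$\epsilon=K_*/n\in[n^{-7/12},n^{-5/12}],\qquad\Xi=K_*^4n^{-10/3}=n^{2/3}\epsilon^4 .$$

For pairs $p,q$, let $J_{pq}=(I-\sum_{p_0\in\{p,q\}}w_{p_0}E_{p_0})^{-1}$, where the sum has one term if $p=q$. Define

$$t_{pq}=\operatorname{tr}(G_0Y_pG_1Y_q),\qquad t^0_{pq}=\operatorname{tr}(J_{pq}Y_pJ_{pq}Y_q),\qquad \Gamma_{ef}=\frac1{\sqrt{n_en_f}}\sum_{p\in e,\,q\in f}(t_{pq}-t^0_{pq}).$$

Note that $t^0_{pq}=0$ when $p$ and $q$ are disjoint.

Let $H=G_1-G_2=\kappa_1G_1G_2$, which is positive definite on $\Omega$. On tensor products of symmetric matrices, define the inner product

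$$\langle S_1\otimes S_2,S_3\otimes S_4\rangle_H=\operatorname{tr}(HS_1HS_3)\operatorname{tr}(HS_2HS_4).$$

For bounded deterministic $(\gamma_e)$, put

$$\mathcal T_{pp'}=Y_p\otimes Y_{p'}-\frac{\mathbf 1_{p=p'}}nE_p\otimes E_p,\qquad
\mathcal T=\sum_e\frac{\gamma_e^2}{n_e}\sum_{p,p'\in e}\mathcal T_{pp'},\qquad
\mathcal T'=\sum_e\gamma_eF_e\otimes Y_e .$$

**Lemma 8.** *Under Assumptions 1 and 2, if $K\le n^{7/12}$, then*

$$\mathbb E\,\mathbf 1_\Omega\|\Gamma\|_F^2\le C\,\Xi\,n^{-2\delta/5},\qquad
\mathbb E\,\mathbf 1_\Omega\big(\|\mathcal T\|_H^2+\|\mathcal T'\|_H^2\big)\le C\,\Xi\,n^{-1/12+4\delta}.$$

*Proof.* **Step 1: a local expansion.** Fix distinct pairs $p_1,\dots,p_r$ with $r\le4$. Write $w=(w_{p_1},\dots,w_{p_r})$, $X=\sum_iw_{p_i}E_{p_i}$ and $J=(I-X)^{-1}$. Let $\mathcal V$ be spanned by the coordinate vectors of their endpoints and at most four of the $\theta_u$. The entries of $\theta_u$ are $O(\sqrt\epsilon)$, so the Gram matrix of these vectors is $I+o(1)$.

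Let $\Omega'$ be the event that $\Omega$ holds for each of the $2^r$ possible values of $w$. It does not depend on $w$, it is contained in $\Omega$, and $\mathbb P(\Omega'^c)\le C\,\mathbb P(\Omega^c)$ by Assumption 1. All summands below are bounded on $\Omega$. Replacing $\Omega$ by $\Omega'$ in a summand therefore costs $O(n^{-L})$ for every $L$. We condition on the other entries and work on $\Omega'$.

By the Schur complement formula, the compression of $G_a$ to $\mathcal V$ is $(I-X-\mathcal E_a)^{-1}$, where $\mathcal E_a$ does not depend on $w$. By (6), $\|\mathcal E_a\|\le C\Psi$. Introduce a parameter $s$ by

$$G_a(s)=(I-X-s\mathcal E_a)^{-1}=J+J\mathcal F_aJ,\qquad\mathcal F_a=s\mathcal E_a+s^2\mathcal E_aJ\mathcal E_a+\cdots .$$

This is analytic and bounded for complex $|w_{p_i}|\le1/16$ and $|s|\le1/(C\Psi)$. We regard every trace below as a function of $(w,s)$. Its actual value is obtained at $s=1$.

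Call $\Phi(w,s)$ *admissible* if it is a sum of boundedly many terms $y_1\cdots y_r\,\phi(w,s)$, where $y_i\in\{w_{p_i},1/n\}$ and $\phi$ is analytic and bounded on this domain. Whenever $y_i=w_{p_i}$, we may replace $\phi$ by $\phi-\phi|_{w_{p_i}=0}$ without changing the expectation. By Cauchy's estimates, each such difference gains a factor $O(n^{-1/2})$. Hence $|\mathbb E_w\Phi(w,s)|\le Cn^{-r}$. Cauchy's estimates in $s$ then show that

$$\text{the terms of degree at least }k\text{ in }s\text{ contribute at most }Cn^{-r}\Psi^k\text{ to }\mathbb E_w\Phi(w,1). \tag{7}$$

**Step 2: a further gain for disjoint pairs.** Suppose that $p_1,\dots,p_r$ are disjoint, and put $J_p=(I-w_pE_p)^{-1}$. Then $J=I+\sum_i(J_{p_i}-I)$, and $E_pJE_q=0$ for distinct $p,q$ in the list. For $S\in\{Y_p,E_p\}$ and $S'\in\{Y_q,E_q\}$, this gives

$$\operatorname{tr}\big(G_a(s)SG_{a'}(s)S'\big)=\operatorname{tr}\big(\mathcal F_a\,(J_pSJ_p)\,\mathcal F_{a'}\,(J_qS'J_q)\big). \tag{8}$$

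Since $J_pY_pJ_p=w_pE_p+2(w_p^2-1/n)E_p^2+O(n^{-3/2})$,

$$\mathbb E\,J_pY_pJ_p=O(n^{-3/2}),\qquad\mathbb E\big[(J_pY_pJ_p)^{\otimes2}-n^{-1}(J_pE_pJ_p)^{\otimes2}\big]=O(n^{-3/2}). \tag{9}$$

Consider an admissible $\Phi$ formed from products of two traces of type (8). Call a pair *centered* if it enters either once, through $Y_p$, or twice, through $\mathcal T_{pp}$. We claim that if at least two pairs are centered, then

$$|\mathbb E_w\Phi(w,1)|\le Cn^{-r-1/2}\Psi^4. \tag{10}$$

By (8), $\Phi$ has no terms of degree below 4. By (7), the terms of degree at least 6 obey (10), because $\Psi^2\le n^{-1/2}$. In a term of degree 4 or 5, the factors $\mathcal F_a$ contain at most one copy of $J$ in total. Split this copy as $I+\sum_i(J_{p_i}-I)$. Each resulting piece depends on at most one variable, so some centered pair enters only through an expression in (9). Averaging over that pair gives $O(n^{-3/2})$. Averaging over the others gives $O(n^{-(r-1)}\Psi^4)$, as in Step 1. This proves (10).

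**Step 3: counting.** Both $\|\Gamma\|_F^2$ and $\|\mathcal T\|_H^2$ are sums over $p,p'\in e$ and $q,q'\in f$ with weights $O(1/(n_en_f))$. The summands are, respectively,

$$\Phi=(t_{pq}-t^0_{pq})(t_{p'q'}-t^0_{p'q'})\qquad\text{and}\qquad\Phi=\langle\mathcal T_{pp'},\mathcal T_{qq'}\rangle_H .$$

Both are admissible. After division by $\binom n2^2$, the weights $1/(n_en_f)$ form a probability law. Under it, $p$ is uniform, $p'$ is uniform in the block of $p$, and $(q,q')$ is an independent copy of $(p,p')$.

Let $r$ be the number of distinct pairs among $p,p',q,q'$, and let $d$ be the number of connected components of the graph they form. Set $l=0$ if $p\cup p'$ and $q\cup q'$ share no node, $l=2$ if $\{p,p'\}$ and $\{q,q'\}$ share a pair, and $l=1$ otherwise. The type $(r,d,l)$ has probability at most

$$C\epsilon^{8-r-d}K_*^{-l}. \tag{11}$$

Indeed, the four pairs cover at most $r+d$ nodes. When they are revealed in order, at least $8-r-d$ endpoints have therefore been seen before. By Assumption 2, a pair has $j\in\{1,2\}$ such endpoints with conditional probability at most $C\epsilon^j$. For $q$, the bound improves to $Cn^{-j}=C(\epsilon/K_*)^j$. By the symmetry between $q$ and $q'$, we may assume that $q$ has at least $l$ such endpoints. This gives (11).

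Suppose that $\Phi$ vanishes to order $k$ at $s=0$ on a given type. We always have $r+d+l\ge4$, and $\epsilon\ge n^{-7/12}$. By (7) and (11), the type contributes at most

$$C\,\Xi\,n^{10/3-r-l}\epsilon^{4-r-d-l}\Psi^k\le C\,\Xi\,n^{\chi/12+k\delta},\qquad\chi=12-5(r+l)+7d-4k .$$

**Step 4: the bound for $\Gamma$.** If $p$ and $q$ lie in different components, then $t^0_{pq}=0$ and $Y_pJY_q=0$, so $t_{pq}-t^0_{pq}$ vanishes to order 2. If they form one component containing no other pair, it vanishes to order 1, by the definition of $t^0_{pq}$. The same applies to $p',q'$.

It follows that we may take $k=d$ when $d\in\{2,3\}$. Also, $l\ge1$ implies $r+l\ge d+2$, and $r+l=3$ with $l\ge1$ forces $p=p'$ and $q=q'$. This gives the following table.

| Type | $k$ | Bound on $\chi$ |
|---|---|---|
| $l\ge1$, $d\ge2$ | $d$ | $2-2d\le-2$ |
| $l\ge1$, $d=1$, $r+l\ge4$ | $0$ | $-1$ |
| $l\ge1$, $d=1$, $r+l=3$ | $2$ | $-4$ |
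| $l=0$, $d<r$ | $4$ | $2r-11\le-3$ |
| $l=0$, $d=r$ | $4$ | $2r-4\le4$ |

In the last row with $r\ge3$, at least two pairs occur exactly once. Then (10) applies and lowers $\chi$ by 6. All types considered so far contribute $O(\Xi n^{-1/12+4\delta})$.

The only remaining type has $p=p'$ and $q=q'$, with $p$ and $q$ disjoint. Here (6) gives $|t_{pq}|\le C\psi_0\psi_1/n$. This type contributes at most $Cn^4\epsilon^4(\psi_0\psi_1/n)^2=C\,\Xi\,n^{-2\delta/5}$.

**Step 5: the bound for $\mathcal T$.** Since $H(s)=G_1(s)-G_2(s)$ vanishes at $s=0$, the summand vanishes to order 4 on every type. The first four rows of the table therefore still apply. In the last row every pair is centered and $r\ge2$, so (10) applies throughout.

**Step 6: the bound for $\mathcal T'$.** We have

$$\|\mathcal T'\|_H^2=\sum_{e,f}\frac{\gamma_e\gamma_f}{\sqrt{n_en_f}}\sum_{p\in e,\,q\in f}\operatorname{tr}(HF_eHF_f)\operatorname{tr}(HY_pHY_q).$$

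Include in $\mathcal V$ the vectors $\theta_u$ belonging to $e$ and $f$. Then $n$ times the product of traces is admissible and vanishes to order 4. By (7), the terms with $p=q$ contribute $O(K^2n^{-2}\Psi^4)$ in total. Distinct overlapping pairs form a fraction $O(\epsilon)$ of $e\times f$, and each has expectation $O(n^{-3}\Psi^4)$.

Now let $p$ and $q$ be disjoint. The terms of degree at least 5 contribute $O(n^{-3}\Psi^5)$. With $\mathcal E=\mathcal E_1-\mathcal E_2$, the term of degree 4 is

$$\operatorname{tr}(\mathcal E\,JF_eJ\,\mathcal E\,JF_fJ)\;\operatorname{tr}(\mathcal E\,J_pY_pJ_p\,\mathcal E\,J_qY_qJ_q).$$

On the whole complex domain, $J\theta_u-\theta_u=JX\theta_u=O(\sqrt\epsilon)$. By Step 1, replacing $J$ by $I$ in the first trace changes the expectation by $O(n^{-3}\Psi^4\sqrt\epsilon)$. After this replacement, (9) bounds the expectation by $Cn^{-4}\Psi^4$.

Since $\Psi\le\sqrt\epsilon$ and $\sum_{e,f}\sqrt{n_en_f}\le K^2n^2$, the total is at most

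$$CK^2n^{-1}\Psi^4\sqrt\epsilon\le C\,\Xi\,n^{-1+4\delta}\epsilon^{-3/2}\le C\,\Xi\,n^{-1/8+4\delta}.\qquad\square$$

### C.4. Proof of Lemma 3

Write $F(\xi)=\Theta\Sigma\Theta^\top$, so that $\|\Sigma\|_F^2=2\|\xi\|^2/n$. By (6), $\|\Theta^\top G_a\Theta\|\le2+K\psi_a\le3K_*\psi_a$. Therefore, on $\Omega$,

$$\|G_1^{1/2}F(\xi)G_0^{1/2}\|_F^2\le18K_*^2\psi_0\psi_1R^2/n=O(n^{-\delta/5}).$$

For the second term, put $\xi_p=\xi_e/\sqrt{n_e}$ for $p\in e$. Then $\sum_p\xi_p^2=\|\xi\|^2$, and

$$\|G_1^{1/2}Y(\xi)G_0^{1/2}\|_F^2=\sum_{p,q}\xi_p\xi_qt^0_{pq}+\xi^\top\Gamma\xi .$$

We have $t^0_{pp}=O(1/n)$. Suppose that $p\ne q$ share a node. Changing the sign of the coordinate at the other endpoint of $p$ shows that $t^0_{pq}$ is even in $w_p$. Likewise it is even in $w_q$. As it is admissible in $(w_p,w_q)$, it is $O(n^{-2})$.

The symmetric matrix $(|t^0_{pq}|)$ thus has row sums $O(1/n)$, and the first sum is $O(R^2/n)=O(n^{-1/6})$. By Lemma 8, the second term is at most

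$$R^2\|\Gamma\|_F=O_p(R^2K_*^2n^{-5/3-\delta/5})=O_p(n^{-\delta/5}).\qquad\square$$

### C.5. Proof of Lemma 4

Let $P_u$ be the coordinate projection onto $\mathcal N_u$, and let $\pi_u=n_u/n\ge c_1n^{-7/12}$. Apply Lemma 2 to $\Theta\Theta^\top$ and to every $P_u$, and use $U^\top QU\preceq2\kappa_1I$. With overwhelming probability,

$$\Big\|U^\top\Theta\Theta^\top U-\frac KnI\Big\|\le\epsilon\,n^{-1/30},\qquad\|U^\top P_uU-\pi_uI\|\le\pi_u\,n^{-1/30}\quad\text{for all }u. \tag{12}$$

Put $S=UNU^\top$, and let tensors act by $(S_1\otimes S_2)[S]=\operatorname{tr}(S_1S)\operatorname{tr}(S_2S)$. The sum in Lemma 4 equals

$$\frac{2\gamma_0^2}n\|\Theta^\top S\Theta\|_F^2+\sum_e\frac{4\gamma_e^2}{n\,n_e}\sum_{\{i,j\}\in e}S_{ij}^2+\mathcal T[S]+2\gamma_0\mathcal T'[S].$$

By (12), the first term is $2\gamma_0^2K^2/n^3+o(K_*^2/n^3)$. Also by (12),

$$\|P_uSP_v\|_F^2=\operatorname{tr}(NU^\top P_uU\,NU^\top P_vU)=(1+o(1))\pi_u\pi_v .$$

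A block with $u<v$ therefore contributes $(4\gamma_e^2+o(1))/n^3$ to the second term. The diagonal blocks contribute $O(K/n^3)=o(K_*^2/n^3)$ in total. Together these give the main term.

Finally, $H\succeq(6\kappa_1)^{-1}$ on the range of $U$, so $\|H^{-1/2}SH^{-1/2}\|_F\le6\kappa_1$. The Cauchy–Schwarz inequality and Lemma 8 give, uniformly in $N$,

$$|\mathcal T[S]|+|\mathcal T'[S]|\le36\kappa_1^2\big(\|\mathcal T\|_H+\|\mathcal T'\|_H\big)=O_p\big(K_*^2n^{-3-1/24+4\delta}\big).\qquad\square$$

### C.6. Proof of Theorem 3

We treat the composite case. The simple case follows by setting $\alpha=\beta=0$.

For (ii), the support function of $\{\mathcal L(h):\|h\|\le R\}$ at a unit matrix $N$ is $R\|\mathcal L^*N\|$. By Lemma 4 and $K_*R=O(n^{5/6})$, it equals $\omega\rho+o_p(n^{-2/3})$ uniformly in $N$. The Hausdorff distance between compact convex sets is the uniform distance between their support functions, so (ii) follows.

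All estimates for (i) are uniform on $\mathcal B(R)$. We have $\max_e|h_e|/\sqrt{n_e}=O(n^{-1/6})$ and

$$\alpha_e=\beta_eh_e/\sqrt{n_e}+O(h_e^2/n_e).$$

Thus $\|h'-h\|+\|h''-(\beta_eh_e)_e\|=o(R)$. Put $Z=F(h')+Y(h'')$. By Lemma 4, the maps $\xi\mapsto U^\top F(\xi)U$ and $\xi\mapsto U^\top Y(\xi)U$ have norm $O_p(K_*n^{-3/2})$. Hence

$$\|U^\top ZU-\mathcal L(h)\|_F=o_p(n^{-2/3}),\qquad\|U^\top ZU\|_F=O_p(n^{-2/3}). \tag{13}$$

Next we treat $D$. Condition (1) gives $R\sqrt K=O(n^{5/8})$. The Cauchy–Schwarz inequality and Assumption 2 give

$$\langle D^2\rangle\le CR^2/n^2,\qquad\langle D\rangle=\ell(h)+O(R^2n^{-2}+R\sqrt Kn^{-3/2})=\ell(h)+O(n^{-7/8}). \tag{14}$$

Write $D=\sum_ud_uP_u$. Then $D-\langle D\rangle I=\sum_ud_u(P_u-\pi_uI)$, and Lemma 2 yields

$$\pm(D-\langle D\rangle I)\preceq C\kappa_0^{-1/2}\sqrt{K\langle D^2\rangle}\;Q\preceq Cn^{-1/24}Q .$$

Now let $P=UU^\top$, and split a vector as $x=x_1+x_2$ with $x_1=Px$. Then

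$$x^\top(Z-PZP)x=x_2^\top Z(2x_1+x_2).$$

On $\Omega$ we have $x_2^\top G_1^{-1}x_2\le2x^\top Qx$ and $(2x_1+x_2)^\top Q(2x_1+x_2)\le4x^\top Qx$. By Lemma 3, the display is at most $O_p(n^{-\delta/10})\,x^\top Qx$ in absolute value. With $\mathbf A_1=\mathbf A^*+PZP$, identity (4) therefore gives

$$\pm\big(\hat{\mathbf A}(b)-\langle D\rangle I-\mathbf A_1\big)\preceq\nu Q,\qquad\nu=O_p(n^{-\delta/10}).$$

With probability tending to one, $\nu\le1$, $\|PZP\|\le\kappa_0$ and $|\lambda_1-2|\le\kappa_0$. On this event $Q\preceq(2+2\kappa_0)I-\mathbf A_1$. The functions $t\mapsto t\pm\nu(2+2\kappa_0-t)$ are nondecreasing, so

$$\big|\lambda_1(\hat{\mathbf A}(b))-\langle D\rangle-\lambda_1(\mathbf A_1)\big|\le\nu\big(2+2\kappa_0-\lambda_1(\mathbf A_1)\big)\le4\nu\kappa_0 .$$

This is $o_p(n^{-2/3})$ because $\delta^2<\delta/10$.

The matrix $\mathbf A_1$ is the direct sum of $\Lambda+U^\top ZU$ and a matrix whose eigenvalues are below $2-\kappa_1$. Hence $\lambda_1(\mathbf A_1)=\lambda_1(\Lambda+U^\top ZU)$. Combining this with (13) and (14) proves (i). $\square$

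### C.7. Proofs of Theorems 1 and 2

Let $t=O(n^{-2/3})$. The maximum of $\lambda_1(\Lambda+N)$ over $\|N\|_F\le t$ is $\lambda_1+t$.

For the minimum, $\lambda_1(\Lambda+N)\le x$ forces $N_{jj}\le x-\lambda_j$ for every eigenvalue $\lambda_j$ in $\Lambda$. Thus $\|N\|_F^2\ge\sum_j(\lambda_j-x)_+^2$, and a diagonal $N$ attains equality. With probability tending to one, $\lambda_1-t>2-\kappa_1$, so eigenvalues outside $\Lambda$ do not affect $\mathcal W(t)$. The minimum is then $\mathcal W(t)$.

Theorem 3 now gives Theorem 1. It also gives the extremes stated in Theorem 2, with $\lambda_1(\hat{\mathbf A}(b))-\ell(h)$ in place of $\lambda_1(\mathbf A^\circ(b))$.

By (2), $\ell(h)=O(n^{-7/12})$, so $\lambda_1(\hat{\mathbf A}(b))=2+O_p(n^{-7/12})$ uniformly. Lemma 1 then gives

$$\lambda_1(\mathbf A^\circ(b))=\lambda_1(\hat{\mathbf A}(b))\big(1-\ell(h)/2+O_p(1/n)\big)=\lambda_1(\hat{\mathbf A}(b))-\ell(h)+O_p(1/n).\qquad\square$$

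### C.8. Proof of Theorem 4

*Sufficiency.* Let $K=o(n^{5/12})$ and $R=C_0K$ for a constant $C_0$. Then (1) holds and $\rho=o(n^{-2/3})$. Under the additional condition in (ii), (2) is also $o(n^{-2/3})$. By Theorems 1 and 2, the relevant eigenvalue is $\lambda_1+o_p(n^{-2/3})$ uniformly on $\mathcal B(C_0K)$. A rate-optimal estimator lies in this set with probability arbitrarily close to one when $C_0$ is large. Lemma 5 completes the argument.

*Necessity.* Let $T(b)$ be the centered and scaled statistic, and let $t_0$ be the median of the claimed limit. Let $\mathcal I$ be the set of $b$ with entries in $[c_0/2,1-c_0/2]$. It suffices to find $C_0\ge4$ such that, along a subsequence,

$$\mathbb P\Big\{\max_{b\in\mathcal B(C_0K)\cap\mathcal I}T(b)>t_0\Big\}\ge0.9. \tag{15}$$

Indeed, let $\tilde{\mathbf B}$ maximize $T$ over the elements of $\mathcal I$ that satisfy (5), and let $\tilde{\mathbf B}=\hat{\mathbf B}$ if there are none. In the simple case, the denominators enter this rule as fixed constants. Since $\sigma_e\le1/2$, the feasible set contains $\mathcal B(C_0K)\cap\mathcal I$ whenever $\|\hat h\|\le C_0K$. This event has probability at least $1-C_0^{-2}$. Hence $\mathbb P\{T(\tilde{\mathbf B})>t_0\}\ge0.8$ along the subsequence, which contradicts the limit.

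For part (ii) we need one more bound. Under (1), let $a_j=\max_{\|h\|\le R}\{\ell(h)+\mathcal L(h)_{jj}\}$ for $j=1,2$. By (2) and Theorem 3(ii), up to errors $o_p(n^{-2/3})$,

$$a_1\ge\sqrt{v_n}R/n-\omega\rho,\qquad a_1+a_2\ge\max_{\|h\|\le R}\{\mathcal L(h)_{11}-\mathcal L(h)_{22}\}=\sqrt2\,\omega\rho .$$

Theorem 3(i) therefore gives

$$\max_{b\in\mathcal B(R)}\lambda_1(\hat{\mathbf A}(b))\ge\lambda_2+\tfrac13\max\{\sqrt{v_n}R/n,\ \rho\}-o_p(n^{-2/3}). \tag{16}$$

If the condition of the theorem fails, one of the following holds along a subsequence, for some $c>0$.

(a) $cn^{5/12}\le K\le n^{7/12}$. Take $R=c^2C_0n^{5/6}/K\le C_0K$. Then (1) holds and $\rho=\sqrt2c^2C_0n^{-2/3}$. For large $C_0$, (15) follows for all three statistics from Theorems 1 and 2, (16) and Lemma 5.

(b) $K>n^{7/12}$. Take $b_e=B_e-n^{-9/20}\sigma_e$, so that $\|h\|\le n^{11/20}\le K$. The upper-triangular entries of $\bar{\mathbf A}(b)$, and likewise those of $\hat{\mathbf A}(b)$, are independent with mean $(1+o(1))n^{-19/20}$ and variance $O(1/n)$. The Rayleigh quotient of the all-ones vector is thus $(1+o_p(1))n^{1/20}$. Since $\operatorname{tr}\hat{\mathbf A}(b)^2=O(n)$, all three statistics diverge.

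(c) In part (ii) only, $K\le n^{5/12}$ and $K\sqrt{v_n}\ge cn^{1/3}$. Take $R=C_0K$ with $C_0$ large, and apply (16) and Lemma 5. $\square$

### C.9. Proof of Theorem 5

Let $K=o(n^{1/2})$ and $R=C_0K$. On $\mathcal B(R)$ we have $|\alpha_e|\le C|h_e|/\sqrt{n_e}=o(1)$ and $\|\tilde{\boldsymbol\Delta}\|_F^2\le CR^2/n$. Hence, uniformly,

$$\operatorname{tr}\hat{\mathbf A}(b)^3=\operatorname{tr}\mathbf A^{*3}+3\operatorname{tr}(\mathbf A^{*2}\tilde{\boldsymbol\Delta})+O_p(R^2/n).$$

Put $S_e=\sum_{\{i,j\}\in e}(\mathbf A^{*2})_{ij}$ and $S'_e=\sum_{\{i,j\}\in e}A^*_{ij}(\mathbf A^{*2})_{ij}$. Products of entries over distinct paths or distinct triangles are uncorrelated, and each triangle occurs at most three times in $S'_e$. So $\mathbb ES_e^2\le n_e/n$ and $\mathbb ES_e'^2\le3n_e/n^2$. By the Cauchy–Schwarz inequality,

$$|\operatorname{tr}(\mathbf A^{*2}\tilde{\boldsymbol\Delta})|\le CR\Big\{\sum_e\Big(\frac{S_e^2}{n\,n_e}+\frac{S_e'^2}{n_e}\Big)\Big\}^{1/2}=O_p(RK/n)=o_p(1).$$

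Lemma 5 gives sufficiency. The simple case is obtained by setting $\alpha=0$.

Conversely, let $K\ge c\sqrt n$ along a subsequence. For a constant $t>0$, take $b_e=B_e-t\sigma_e/\sqrt n$, so that $\|h\|\le tK/c$. The upper-triangular entries of either plug-in matrix are independent, with mean $(1+o(1))t/n$ and variance $(1+o(1))/n$. The cubic trace therefore has mean $t^3+o(1)$.

Its parts of degree one, two and three in the centered entries have variances $O(1/n)$, $O(1/n)$ and $6+o(1)$. Chebyshev's inequality gives (15) for large $t$ and $C_0\ge t/c$. The construction in Section C.8 then gives the counterexample. $\square$

### C.10. Proof of Corollary 2

Uniformly in $e$, we have $h_e(\tilde{\mathbf B})=\hat h_e+z_n(1+o_p(1))$. Thus $\tilde{\mathbf B}$ is rate-optimal, and Theorem 4(iii) gives the second limit. Every off-diagonal block has $\beta_e=4/3$ and $\sqrt{n_e}=n/K$, and the diagonal blocks are a vanishing fraction of all blocks. Hence

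$$\ell(h(\tilde{\mathbf B}))=\big(\tfrac83+o_p(1)\big)\frac{z_nK}n+O_p(1/n).$$

The first limit now follows from Theorem 2. $\square$

## References

[1] Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

[2] Ajanki, O. H., Erdős, L. and Krüger, T. (2017). Universality for general Wigner-type matrices. *Probab. Theory Related Fields* **169**, 667–727. Numbering as in arXiv:1506.05098.

[3] Alt, J., Erdős, L., Krüger, T. and Schröder, D. (2020). Correlated random matrices: band rigidity and edge universality. *Ann. Probab.* **48**, 963–1001. Numbering as in arXiv:1804.07744.

[4] Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89**, 1012–1016.

[5] Bickel, P. J. and Sarkar, P. (2016). Hypothesis testing for automated community detection in networks. *J. R. Stat. Soc. Ser. B* **78**, 253–273.

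[6] Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *J. Mach. Learn. Res.* **17**.

[7] Cipolloni, G., Erdős, L. and Henheik, J. (2023). Eigenstate thermalisation at the edge for Wigner matrices. arXiv:2309.05488.

[8] Cipolloni, G., Erdős, L. and Schröder, D. (2022). Rank-uniform local law for Wigner matrices. arXiv:2203.01861.

[9] Erdős, L., Yau, H.-T. and Yin, J. (2012). Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* **229**, 1435–1515.

[10] He, Y. and Knowles, A. (2021). Fluctuations of extreme eigenvalues of sparse Erdős–Rényi graphs. *Probab. Theory Related Fields* **180**, 985–1056.

[11] Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* **5**, 109–137.

[12] Hu, Jianwei, Chen, D. and Zhu, J. (2026). From simple to composite perturbations: a unified decomposition framework for stochastic block models. arXiv:2604.06445.

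[13] Hu, Jianwei, Zhang, J., Qin, H., Yan, T. and Zhu, J. (2021). Using maximum entry-wise deviation to test the goodness of fit for stochastic block models. *J. Amer. Statist. Assoc.* **116**, 1373–1382.

[14] Huang, J., Landon, B. and Yau, H.-T. (2020). Transition from Tracy–Widom to Gaussian fluctuations of extremal eigenvalues of sparse Erdős–Rényi graphs. *Ann. Probab.* **48**, 916–962.

[15] Lee, J. O. and Yin, J. (2014). A necessary and sufficient condition for edge universality of Wigner matrices. *Duke Math. J.* **163**, 117–173.

[16] Lei, J. (2016). A goodness-of-fit test for stochastic block models. *Ann. Statist.* **44**, 401–424.

[17] Wu, Q. and Hu, Jiang (2024). A spectral based goodness-of-fit test for stochastic block models. *Statist. Probab. Lett.* **209**, 110104.

[18] Wu, Y., Ding, X., Zhang, J., Lan, W. and Tsai, C.-L. (2026). A spectral inference method for determining the number of communities in networks. arXiv:2603.04315.
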